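# Dynamical universality of the quantum em algorithm on a mixture family

Claude

*Autonomous unpublished manuscript*

**Abstract.** The em algorithm and the generalized Arimoto–Blahut algorithm are descent methods that apply to quantum states as well as to probability distributions. However, descent guarantees only that the objective values converge. We show that the quantum iterates need not converge, and that they can follow arbitrary bounded polynomial dynamics. Given a polynomial vector field and a compact forward-invariant set, we construct a mixture family on which the em algorithm for minimizing the mutual information asymptotically reproduces every solution in that set. Hence, the iterates can accumulate on a circle or a torus from an open set of initial states, and they can accumulate on the Lorenz attractor. Meanwhile, the mutual information decreases to zero at only a logarithmic speed. The Arimoto–Blahut algorithm with a polynomial objective function has the same property for every acceleration parameter. In contrast, for distributions on a finite set, both descent methods converge on every mixture family, and their values approach the limit as $o(1/t)$.

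## 1 Introduction

Many problems in learning and information theory ask for the minimum divergence between a mixture family and an exponential family. The em algorithm treats this problem by projecting onto the two families alternately [1–3]. The Arimoto–Blahut algorithm [4, 5] was developed separately for the channel capacity, and the paper [6] extended it to a class of functions of quantum states. Hayashi [7] unified the two methods into one iteration on a mixture family, and proposed its quantum extension as a future problem. The paper [8] formulated this extension, and the paper [9] applied the em algorithm to quantum rate-distortion theory.

However, it has remained unclear whether these algorithms have an output, that is, whether their iterates converge. Theorem 1 of [7] asserts convergence to a local minimum under a descent condition, but its proof establishes convergence of the objective values. The paper [8] gives the same argument for quantum states and then treats the sequence of states as convergent. The $O(1/t)$ bounds in both papers need an additional condition of convexity type. The distinction between values and iterates is familiar from the statistical EM algorithm [10].

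For analytic problems, one usually closes this gap with the Kurdyka–Łojasiewicz inequality [11, 12]. The standard argument for Bregman iterations [13] requires the function generating the divergence to have a Lipschitz gradient, and the entropy violates this requirement at the boundary. The papers [14, 15] give nonconvergent Bregman iterations, but they use specially designed divergences. Hence, they do not decide what happens for the relative entropy and an objective function from information theory.

In this paper, we show that the quantum em algorithm can fail to converge, and that its iterates can follow any bounded solution of any polynomial differential equation. The exponential family is the set of product states, the objective function is the mutual information, and both projections are exact and unique. Only the linear constraints are designed. We obtain the same result for the quantum Arimoto–Blahut algorithm with a polynomial objective function. We also prove that the classical versions always converge. Therefore, the phenomenon is caused by noncommutativity.

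The idea is the following. Near a pure state, the logarithm of a density matrix stores a large positive matrix that is almost invisible in the density matrix itself. The algorithm moves the pure state by a gradient step for the metric given by this matrix, and the objective function can write a prescribed degenerate metric into it. Grandjean [16] showed that gradient curves of a degenerate analytic metric can spiral. Universality theorems are also known for other dynamics, such as competing species and learning in games [17, 18]. Here, universality holds for a method that decreases its objective function to the global infimum.

Section 2 fixes the setting and states the three theorems. Section 3 gives the construction for a polynomial objective function. Section 4 converts it into an em problem, and Section 5 discusses the remaining questions. The proofs are given in the appendices.

## 2 General setting

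### 2.1 Algorithm

Let $\mathcal S(\mathcal H)$ be the set of positive definite density matrices on a finite-dimensional Hilbert space $\mathcal H$, and let $D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. A *mixture family* $\mathcal M$ is a nonempty intersection of $\mathcal S(\mathcal H)$ with an affine space of Hermitian matrices. An *exponential family* $\mathcal E$ consists of the states proportional to $\exp(H_0+\sum_j\theta^jH_j)$, where the $H_j$ are fixed Hermitian matrices and the $\theta^j$ range over $\mathbb R$. In the *classical case*, all these matrices are diagonal.

For $\sigma\in\mathcal S(\mathcal H)$, the projections

$$\Gamma^{(e)}_{\mathcal M}[\sigma]:=\operatorname*{argmin}_{\rho\in\mathcal M}D(\rho\|\sigma),\qquad \Gamma^{(m)}_{\mathcal E}[\sigma]:=\operatorname*{argmin}_{\rho\in\mathcal E}D(\sigma\|\rho)$$

exist, are unique, and depend continuously on $\sigma$ [9, 19]. The $m$-projection preserves the expectations of $H_j$ for $j\ge1$. The matrix $\log\Gamma^{(e)}_{\mathcal M}[\sigma]-\log\sigma$ is orthogonal to the tangent space of $\mathcal M$. Equivalently,

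$$D(\rho\|\sigma)=D(\rho\|\Gamma^{(e)}_{\mathcal M}[\sigma])+D(\Gamma^{(e)}_{\mathcal M}[\sigma]\|\sigma)\quad\text{for }\rho\in\mathcal M.\tag{1}$$

The papers [7, 8] minimize $\mathcal G(\rho):=\operatorname{Tr}\rho\Psi[\rho]$, where $\Psi[\rho]$ is Hermitian, by the following algorithm.

> **Algorithm 1.** Choose an acceleration parameter $\gamma>0$ and $\rho^{(1)}\in\mathcal M$. Repeat
> $$\rho^{(t+1)}:=\Gamma^{(e)}_{\mathcal M}\big[\mathcal F[\rho^{(t)}]\big],$$
> where $\mathcal F[\rho]$ is the state proportional to $\exp(\log\rho-\Psi[\rho]/\gamma)$.

We consider two choices of $\Psi$.

**(em)** We take $\Psi[\rho]:=\log\rho-\log\Gamma^{(m)}_{\mathcal E}[\rho]$ and $\gamma=1$. Then, $\mathcal G(\rho)=\min_{\sigma\in\mathcal E}D(\rho\|\sigma)$, and Algorithm 1 is the em algorithm. When $\mathcal E$ is the family of product states on $\mathcal H_A\otimes\mathcal H_B$, the objective function is the mutual information $I(A;B)_\rho$, and the iteration is

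$$\rho^{(t+1)}=\Gamma^{(e)}_{\mathcal M}\big[\rho^{(t)}_A\otimes\rho^{(t)}_B\big].\tag{2}$$

**(poly)** We take a real polynomial $\mathcal G$ on the space of Hermitian matrices, and set $\Psi[\rho]:=\nabla\mathcal G(\rho)+(\mathcal G(\rho)-\operatorname{Tr}\rho\nabla\mathcal G(\rho))I$.

The descent condition of [7, 8], imposed on all pairs, is

$$\operatorname{Tr}\rho(\Psi[\rho]-\Psi[\sigma])\le\gamma D(\rho\|\sigma)\quad\text{for }\rho,\sigma\in\mathcal M.\tag{3}$$

It holds for (em) by the minimality of the $m$-projection. It holds for (poly) with every sufficiently large $\gamma$ by Taylor's theorem and Pinsker's inequality.

Let $\sigma^+$ be the successor of $\sigma$ in Algorithm 1. Under (3), the function $\rho\mapsto\gamma D(\rho\|\sigma)+\operatorname{Tr}\rho\Psi[\sigma]$ majorizes $\mathcal G$ and agrees with it at $\sigma$. Due to (1), it differs from $\gamma D(\rho\|\sigma^+)$ by a constant. Hence, as in [7, Lemmas 1 and 2],

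$$\mathcal G(\rho)-\mathcal G(\sigma)\le\gamma D(\rho\|\sigma^+)-\gamma D(\sigma\|\sigma^+).\tag{4}$$

In particular,

$$\gamma D(\sigma\|\sigma^+)\le\mathcal G(\sigma)-\mathcal G(\sigma^+).\tag{5}$$

### 2.2 Quantum case

Let $V$ be a polynomial vector field on $\mathbb R^d$, and let $\varphi_T(x)$ be the solution of $dx/dT=V(x)$ starting at $x$. Let $\mathcal K$ be a compact set such that every solution starting in $\mathcal K$ stays in $\mathcal K$ for $T\ge0$.

Given a map $\iota$ from $\mathcal K$ to the closure $\overline{\mathcal M}$, we say that $\{\rho^{(t)}\}$ *follows* $x\in\mathcal K$ when there are times $0=T_1<T_2<\cdots$ with

$$T_t\to\infty,\qquad T_{t+1}-T_t\to0,\qquad\big\|\rho^{(t)}-\iota(\varphi_{T_t}(x))\big\|\to0.\tag{6}$$

We say that Algorithm 1 *realizes* $(V,\mathcal K)$ when an injective polynomial map $\iota$ satisfies the following conditions.

**(R1)** For every $x\in\mathcal K$, some initial state generates a sequence that follows $x$.

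**(R2)** For every nonempty open set $O\subset\mathbb R^d$ contained in $\mathcal K$, there is a nonempty open set of initial states in $\mathcal M$, each of which generates a sequence that follows a point of $O$.

We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Theorem 1.** *For every $(V,\mathcal K)$, there are finite-dimensional spaces $\mathcal H_A,\mathcal H_B$ and a mixture family on $\mathcal H_A\otimes\mathcal H_B$ such that the em algorithm (2) realizes $(V,\mathcal K)$. The sequences in (R1) and (R2) can be chosen so that, as $t\to\infty$,*

$$I(A;B)_{\rho^{(t)}}\asymp(\log t)^{-14/5},\qquad T_t\asymp\log\log t.$$

**Theorem 2.** *For every $(V,\mathcal K)$, there are a mixture family $\mathcal M$ on $\mathbb C^{d+3}$ and a polynomial $\mathcal G$, nonnegative on $\mathcal M$, such that Algorithm 1 with (poly) realizes $(V,\mathcal K)$ for every $\gamma>0$. The sequences can be chosen so that $\mathcal G(\rho^{(t)})\asymp(\log t)^{-7/5}$ and $T_t\asymp\log\log t$.*

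Both theorems are proved in Appendix C, using the constructions in Sections 3 and 4. Under (6), the set of accumulation points of $\{\rho^{(t)}\}$ is exactly the image under $\iota$ of the $\omega$-limit set of $x$. This gives the following examples.

**Corollary 1.** *The following statements hold for the em algorithm (2).*

*(i) For every $m\ge1$, there are a mixture family and a nonempty open set of initial states for which the set of accumulation points is an $m$-dimensional torus.*

*(ii) There are a mixture family and an initial state for which this set is homeomorphic to the Lorenz attractor.*

*Proof.* For (i), let $V$ rotate the $m$ coordinate planes of $\mathbb R^{2m}$ with rationally independent frequencies, and let $\mathcal K$ be the closed unit ball. Apply (R2) to the set of interior points whose $m$ planar components are all nonzero. For (ii), the Lorenz equations with parameters $(10,28,8/3)$ have a compact transitive strange attractor [20]. Apply (R1) to a point whose $\omega$-limit set is this attractor. ∎

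**Remark 1.** Theorem 2 gives a circle of accumulation points on $\mathbb C^5$ and the Lorenz attractor on $\mathbb C^6$. In these examples, $\Psi$ is continuous on the closed state space, and (3) holds for large $\gamma$. Hence, the assumptions of [8, Theorem 1] do not imply convergence of the states. The monotonicity proved there is unaffected.

### 2.3 Classical case

The next theorem shows that neither the nonconvergence nor the logarithmic speed is possible for distributions on a finite set.

**Theorem 3.** *Consider the classical case with any mixture family and any initial distribution. Use (em) with any exponential family, or (poly) with the condition (3). Then, the iterates $P^{(t)}$ satisfy*

$$\sum_t\|P^{(t+1)}-P^{(t)}\|_1<\infty,\qquad\mathcal G(P^{(t)})-\lim_{t'\to\infty}\mathcal G(P^{(t')})=o(1/t).$$

*In particular, they converge to a point of $\overline{\mathcal M}$.*

The proof, given in Appendix D, follows Kurdyka's method [11]. An estimate for the projections extends that method to the boundary.

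**Remark 2.** Unlike [7, Theorem 2], Theorem 3 needs no condition of convexity type. Its speed is asymptotic, and it does not assert that the limit is a minimizer.

## 3 Polynomial objective function

We rescale $x$ and multiply $V$ by a positive constant, which only rescales the time. Hence, we can assume that

$$\mathcal K\subset\{|x|\le1\},\qquad|V(x)|\le\tfrac12,\qquad|V(x)-V(x')|\le\tfrac12|x-x'|\quad\text{for }|x|,|x'|\le2.\tag{7}$$

From now on, $\varphi_T$ is the flow of $V\circ\pi$, where $\pi$ is the nearest-point projection onto $\{|x|\le2\}$. This does not change the solutions in $\mathcal K$. The map $\varphi_T$ is now defined for all $T\in\mathbb R$ and has Lipschitz constant at most $e^{|T|/2}$.

Let $\mathbb V$ be the space of pairs $\eta=(y,Y)$, where $y=(y_0,\dots,y_d)\in\mathbb R^{d+1}$ and $Y$ is a real symmetric matrix of size $d+1$. Gradients and the norm $|\cdot|$ refer to the inner product $y\cdot y'+\operatorname{Tr}YY'$. The symbol $\|\cdot\|$ denotes the operator norm. We define

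$$\beta(\eta):=\frac1{21}\left[\begin{pmatrix}1&y^{\mathsf T}\\y&Y\end{pmatrix}\oplus(20-\operatorname{Tr}Y)\right],\qquad\Omega:=\{\eta\mid\beta(\eta)>0\}.\tag{8}$$

Then, $\beta(\Omega)$ is a mixture family on $\mathbb C^{d+3}$. The function $\operatorname{Tr}\beta\log\beta$ has a positive definite Hessian on the bounded convex set $\Omega$ and infinite slope at its boundary. Hence, the dual coordinate

$$\xi(\eta):=21\,\nabla_\eta\operatorname{Tr}\beta(\eta)\log\beta(\eta)$$

is a homeomorphism from $\Omega$ onto $\mathbb V$.

For $z=(s,x)\in\mathbb R\times\mathbb R^d$, we set

$$L(z):=\begin{pmatrix}s&0\\V(x)&sI_d\end{pmatrix},\qquad S(z):=L(z)^{\mathsf T}L(z).\tag{9}$$

The matrix $S(z)$ represents the metric $s^2ds^2+|s\,dx+V(x)\,ds|^2$. In this metric, the cheapest way to decrease $s$ is to move $x$ along $V$ with the time $\log(1/s)$. We encode it in the polynomial

$$f(y,Y):=\tfrac17y_0^{14}+\operatorname{Tr}S(y)(Y-yy^{\mathsf T}),\tag{10}$$

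which is nonnegative on $\Omega$.

For Theorem 2, we choose $\mathcal M:=\beta(\Omega)$ and a polynomial $\mathcal G$ with $\mathcal G(\beta(\eta))=f(\eta)$. The orthogonality condition for the $e$-projection rewrites Algorithm 1 as

$$\xi(\eta_{t+1})=\xi(\eta_t)-\frac{21}\gamma\nabla f(\eta_t).\tag{11}$$

We write an element of $\mathbb V$ used as a dual coordinate in the form $\zeta=(2u,-M)$. When $M>0$, we associate with it the point

$$z=(s,x):=M^{-1}u.$$

The first lemma recovers the state from an approximate dual coordinate.

**Lemma 1.** *For every $K_0\ge0$, there is a constant $K>0$ with the following property. If $|\xi(\eta)-\zeta|\le K_0$, $M\ge KI$, and $|z|\le3$, then*

$$|\eta-(z,zz^{\mathsf T})|\le K\|M^{-1}\|.$$

Given a small number $s_0>0$, we call a pair $(\zeta,\tau)$ *admissible* when $M>0$ and

$$0<s\le s_0,\qquad\tau\ge s^{-34},\qquad\|M/\tau-S(z)\|\le s^8.\tag{12}$$

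The second lemma shows that one iteration preserves admissibility and advances $x$ along the flow. It allows the errors that will appear in the em problem.

**Lemma 2.** *Fix $K_0$, and let $s_0$ be sufficiently small. Assume that $(\zeta,\tau)$ is admissible, $|x|\le2$, and $|\xi(\eta)-\zeta|\le K_0$. Then,*

$$\eta=(z,zz^{\mathsf T})+O(s^{30}),\qquad f(\eta)=s^{14}/7+O(s^{30}).\tag{13}$$

*Further, let*

$$\zeta'=\zeta-\lambda(\nabla f(\eta)+w),\qquad\tau'=\tau+\lambda,\qquad\lambda>0,\quad|w|\le f(\eta).\tag{14}$$

*Then, $(\zeta',\tau')$ is admissible and $\|M'^{-1}\|\le8s^{30}$. With $\alpha:=\lambda/\tau'$ and $h:=\log(s/s')$, we have*

$$\tfrac13\alpha s^{10}\le h\le2\alpha s^{10},\qquad x'=\varphi_h(x)+O(hs^2).\tag{15}$$

*The implicit constants depend only on $V$ and $K_0$.*

These lemmas are proved in Appendix A.

## 4 em problem

### 4.1 A joint distribution that computes $f$

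We first build a classical joint distribution whose mutual information is essentially $f^2$. The independence of two random variables supplies the multiplications needed to evaluate $f$.

Let $l:=\dim\mathbb V$, and choose $\epsilon>0$ with $|\epsilon\eta|\le1/2$ on $\overline\Omega$. Let $m_1,\dots,m_l$ be the coordinates of $\epsilon\eta$ in an orthonormal basis. We extend them to a list of monomials $m_1,\dots,m_{p-1}$ with two properties:

- For $l<k<p$, we have $m_k=m_{i(k)}m_{j(k)}$ with $i(k),j(k)<k$.
- There is an affine function $\ell$ with $f=\ell(m_1,\dots,m_{p-1})$.

We introduce real variables $v=(v_{ij})$, indexed by $1\le i,j\le p$ with $(i,j)\ne(p,p)$. Using a small constant $\kappa>0$, we set

$$a_k:=\begin{cases}m_k&k\le l,\\v_{i(k)j(k)}&l<k<p,\\0&k=p,\end{cases}\qquad c_{ij}:=\begin{cases}v_{ij}&(i,j)\ne(p,p),\\\kappa\,\ell(a_1,\dots,a_{p-1})&(i,j)=(p,p).\end{cases}$$

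We extend $a_i$ and $c_{ij}$ to indices in $\{-p,\dots,p\}$ as odd functions of each index. With $n:=2p+1$, we define

$$P_{\eta,v}(i,j):=\frac{1+a_i+a_j+c_{ij}}{n^2}.\tag{16}$$

This table is affine in $(\eta,v)$, and both of its marginals equal $\bar P_{\eta,v}(i):=(1+a_i)/n$. In particular, row $0$ has the constant mass $1/n$. Where the table is positive, we define

$$g(\eta,v):=D(P_{\eta,v}\|\bar P_{\eta,v}\times\bar P_{\eta,v}),\qquad\Phi(\eta,v):=\sum_{i,j}P_{\eta,v}(i,j)\log P_{\eta,v}(i,j).$$

We also define $v^0(\eta)$ by $v^0_{ij}:=m_im_j$, where $m_p:=0$.

**Lemma 3.** *For sufficiently small $\kappa>0$, there are smooth functions $v^*(\eta)$ and $\omega(\eta)>0$ near $\overline\Omega$ with the following properties on $\overline\Omega$. At $(\eta,v^*(\eta))$, the table is positive, $\nabla_vg=0$, and $\nabla_v^2g>0$. In addition,*

$$g(\eta,v^*(\eta))=\omega(\eta)f(\eta)^2,\qquad|\nabla\log\omega(\eta)|\le1.\tag{17}$$

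*When $f(\eta)=0$, we have $v^*(\eta)=v^0(\eta)$.*

This lemma is proved in Appendix B. We fix such a $\kappa$.

### 4.2 Mixture family

We attach the state $\beta(\eta)$ to row $0$ of the table. Let $\mathcal H_A:=\mathbb C^{d+3}\oplus\mathbb C^{2p}$ and $\mathcal H_B:=\mathbb C^n$. We define $\mathcal M$ as the set of positive definite matrices

$$\rho=\sum_{j=-p}^p\Big(\sigma_j\oplus\sum_{i\ne0}P_{\eta,v}(i,j)|i\rangle\langle i|\Big)\otimes|j\rangle\langle j|,\tag{18}$$

where $(\eta,v)$ and the Hermitian matrices $\sigma_j$ are subject to

$$\operatorname{Tr}\sigma_j=P_{\eta,v}(0,j),\qquad\sum_j\sigma_j=\beta(\eta)/n.$$

All these conditions are affine, so $\mathcal M$ is a mixture family. The pair $(\eta,v)$ is an affine function of $\rho$, and it ranges over the open set where $\eta\in\Omega$ and $P_{\eta,v}>0$. We write $\rho(\eta,v)$ for the matrix (18) with $\sigma_j=P_{\eta,v}(0,j)\beta(\eta)$.

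For $\rho,\rho'\in\mathcal M$, put $\beta'_j:=\sigma'_j/\operatorname{Tr}\sigma'_j$. The block structure gives

$$D(\rho'\|\rho_A\otimes\rho_B)=D(P_{\eta',v'}\|\bar P_{\eta,v}\times\bar P_{\eta,v})+\sum_jP_{\eta',v'}(0,j)\,D(\beta'_j\|\beta(\eta)).\tag{19}$$

Fix $(\eta',v')$. By strict convexity, the last sum is smallest exactly when every $\beta'_j$ equals $\beta(\eta')$, and it then equals $D(\beta(\eta')\|\beta(\eta))/n$. Hence, the em iterates satisfy

$$\rho^{(t)}=\rho(\eta_t,v_t),\qquad I(A;B)_{\rho^{(t)}}=g(\eta_t,v_t)\qquad\text{for }t\ge2.$$

We define

$$\zeta_t:=\xi(\eta_t)+21n\big(\nabla_\eta\Phi(\eta_t,v_t)-\nabla_\eta\Phi(\eta_1,v_1)\big).\tag{20}$$

Since $\nabla\Phi-\nabla g=\sum_{i,j}\nabla P(i,j)\log(\bar P(i)\bar P(j))$, stationarity in $(\eta',v')$ gives the exact equations

$$\zeta_{t+1}=\zeta_t-21n\,\nabla_\eta g(\eta_t,v_t),\tag{21}$$

$$\nabla_v\Phi(\eta_{t+1},v_{t+1})=\nabla_v\Phi(\eta_t,v_t)-\nabla_vg(\eta_t,v_t).\tag{22}$$

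Let $H(\eta)$ and $G(\eta)$ be the Hessians in $v$ of $\Phi$ and $g$ at $(\eta,v^*(\eta))$. The function $\Phi-g$ is twice the negative entropy of the marginal, so it is convex. Hence, $0<G(\eta)\le H(\eta)$. We write $\|\Delta\|_\eta^2:=\Delta^{\mathsf T}H(\eta)\Delta$.

We choose $r_0>0$ such that the table is positive on the compact set

$$\mathcal N:=\{(\eta,v)\mid\eta\in\overline\Omega,\ |v-v^*(\eta)|\le r_0\},$$

and we set $K_0:=42n\max_{\mathcal N}|\nabla_\eta\Phi|$. The next lemma, proved in Appendix B, reduces the em algorithm to Lemma 2.

**Lemma 4.** *Let $s_0$ be sufficiently small and $(\eta_1,v_1)\in\mathcal N$. Assume that $(\zeta_t,\tau_t)$ is admissible, $|x_t|\le2$, and*

$$\|v_t-v^*(\eta_t)\|_{\eta_t}\le s_t^{29}.\tag{23}$$

*Then, $|\xi(\eta_t)-\zeta_t|\le K_0$ and $g(\eta_t,v_t)\asymp s_t^{28}$. The step (21) has the form (14) with $\lambda_t\asymp s_t^{14}$, and (23) also holds at $t+1$.*

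## 5 Conclusion

We have shown that the em algorithm for the quantum mutual information can reproduce every bounded solution of a polynomial differential equation while its objective function decreases to zero. The quantum Arimoto–Blahut algorithm has the same property, and no constant acceleration parameter removes it. The classical algorithms, on the other hand, always converge under the descent condition. Hence, a convergence theorem for quantum states needs an assumption beyond descent and analyticity.

Our mixture families are specially designed, our initial states lie close to the boundary, and the motion is very slow. This leaves three questions. The first is whether the quantum em algorithm converges for generic linear constraints. The second is whether some mixture family causes nonconvergence from almost every initial state. The third is whether the phenomenon occurs when the constraints fix only a marginal, as in quantum Boltzmann machines and the quantum information bottleneck.

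## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Let $Q$ be the first block inside the bracket in (8), and let $(k,\Lambda)$ be the lower block row of $\log Q$. Direct differentiation gives

$$\xi(\eta)=\big(2k,\ \Lambda-\log(20-\operatorname{Tr}Y)\,I\big).$$

Put $\mu:=\log\frac{20}{20-\operatorname{Tr}Y}\ge0$. The assumption yields $k=u+O(1)$ and $\Lambda=-M-\mu I+O(1)$.

The matrix $(\log Q)Q$ is bounded on $\Omega$, and its lower block row is $(k+\Lambda y,\ ky^{\mathsf T}+\Lambda Y)$. Since $y$ and $Y$ are bounded, we obtain

$$(M+\mu I)y=Mz+O(1),\qquad(M+\mu I)(Y-yy^{\mathsf T})=O(1).\tag{24}$$

We have $\|(M+\mu I)^{-1}M\|\le1$ and $\|(M+\mu I)^{-1}\|\le\|M^{-1}\|$. Hence, $|y|\le3+O(\|M^{-1}\|)$ and $Y-yy^{\mathsf T}=O(\|M^{-1}\|)$.

For large $K$, these bounds give $\operatorname{Tr}Y\le10$, so $\mu\le\log2$. The first equation in (24) then gives $y=z+O(\|M^{-1}\|)$, which proves the lemma. ∎

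### Proof of Lemma 2

**Step 1:** We prove (13). Write $S=S(z)$, $L=L(z)$, and $V=V(x)$. We have

$$L^{-1}=\begin{pmatrix}s^{-1}&0\\-s^{-2}V&s^{-1}I_d\end{pmatrix},\qquad\|L^{-1}\|\le2s^{-2}.$$

Hence, $S\ge\frac14s^4I$. Every symmetric matrix $N$ with $\|N-S\|\le s^8$ therefore satisfies

$$N\ge\tfrac18s^4I,\qquad\|N^{-1}-S^{-1}\|\le8s^{-4}\cdot s^8\cdot4s^{-4}=32.\tag{25}$$

Taking $N=M/\tau$ gives $\|M^{-1}\|\le8s^{30}$. Lemma 1 and (10) imply (13).

**Step 2:** We calculate the update. Let $e_0:=(1,0,\dots,0)$. The gradient of $f$ at $(z,zz^{\mathsf T})$ is $(2s^{13}e_0-2Sz,\ S)$. Due to (13), we can write

$$\nabla f(\eta)+w=(2s^{13}e_0-2Sz+2w_1,\ S+W),\qquad|(2w_1,W)|\le s^{14}/6.$$

Hence, $M'=M+\lambda(S+W)$ and

$$u'-M'z=-\lambda(s^{13}e_0+w_1+Wz)=-\lambda s^{13}(e_0+sq)\quad\text{with }|q|\le1.$$

Since $0<\alpha<1$, the matrix $N':=M'/\tau'=(1-\alpha)M/\tau+\alpha(S+W)$ satisfies

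$$\|N'-S\|\le(1-\alpha)s^8+\alpha s^{14}\le s^8.\tag{26}$$

Thus, (25) applies to $N'$. We obtain $M'>0$, $\|M'^{-1}\|\le8s^{30}$, and

$$z'-z=-\alpha s^{13}\big(S^{-1}(e_0+sq)+O(1)\big).$$

**Step 3:** We prove (15). Write $q=(q_0,\bar q)$ and $\theta:=1+sq_0-V\cdot\bar q$. Due to (7), we have $|\theta-1|\le\frac12+s$. The formula for $L^{-1}$ gives

$$S^{-1}(e_0+sq)=L^{-1}(\theta/s,\ \bar q)=(\theta s^{-2},\ -\theta s^{-3}V+s^{-1}\bar q).$$

Therefore,

$$h=\alpha s^{10}(\theta+O(s^2)),\qquad x'-x=\alpha s^{10}(\theta V+O(s^2))=hV+O(hs^2).$$

Since $\varphi_h(x)=x+hV+O(h^2)$, we obtain (15).

**Step 4:** We check admissibility. Step 3 gives $0<s'<s$ and $|z'-z|=O(\alpha s^{10})$. Using (26) and $h\le2\alpha s^{10}$, we have

$$\|N'-S(z')\|\le(1-\alpha)s^8+O(\alpha s^{10})\le(1-8h)s^8\le s'^8.$$

Finally, $34h\le\alpha$ implies $\tau's'^{34}=\tau s^{34}e^{-34h}/(1-\alpha)\ge1$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

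### Proof of Lemma 3

**Step 1:** We expand the mutual information. Put $R_{ij}:=c_{ij}-a_ia_j$, so that $P-\bar P\times\bar P=R/n^2$. Near a positive product table, Taylor's theorem and summation over the signs of the indices give

$$g=\frac2{n^2}\sum_{i,j=1}^p\frac{R_{ij}^2}{(1-a_i^2)(1-a_j^2)}+O(|R|^3).\tag{27}$$

Fix $\eta$, and order the pairs $(i,j)$ by $\max(i,j)$. The map $v\mapsto(R_{ij})_{(i,j)\ne(p,p)}$ has a triangular Jacobian with unit diagonal. It vanishes at $v^0(\eta)$, where $a_k=m_k$ and $|a_k|\le1/2$.

**Step 2:** We eliminate $v$. Temporarily replace $c_{pp}$ by

$$b+\kappa\big(\ell(a_1,\dots,a_{p-1})-f(\eta)\big),$$

where $b$ is an independent parameter. When $b=0$, the table at $v^0(\eta)$ is a positive product table, so $v^0(\eta)$ is a zero and a critical point of $g$. When $b=\kappa=0$, Step 1 shows that the Hessian in $v$ is positive definite there.

We apply the implicit function theorem and use the compactness of $\overline\Omega$. For small $(\kappa,b)$, there is a unique critical point near $v^0(\eta)$. It is analytic in $(\eta,\kappa,b)$, its Hessian is positive definite, and it minimizes $g$ over a fixed neighborhood of $v^0(\eta)$.

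The critical value is analytic, nonnegative, and zero at $b=0$. Hence, it equals $b^2\tilde\omega(\eta,\kappa,b)$ with an analytic function $\tilde\omega$. When $\kappa=0$, we have $R_{pp}=b$. Since $a_p=0$, the expansion (27) gives $\tilde\omega(\eta,0,0)=2/n^2$.

**Step 3:** We substitute $b=\kappa f(\eta)$, which restores the original table. Let $v^*(\eta)$ be the resulting critical point, and put

$$\omega(\eta):=\kappa^2\,\tilde\omega(\eta,\kappa,\kappa f(\eta)).$$

As $\kappa\to0$, the function $\omega/\kappa^2$ tends to the constant $2/n^2$ in $C^1(\overline\Omega)$. This proves (17) for small $\kappa$. When $f(\eta)=0$, we have $b=0$, so $v^*(\eta)=v^0(\eta)$. ∎

### Proof of Lemma 4

We omit the index $t$, use a prime for $t+1$, and put $\Delta:=v-v^*(\eta)$.

**Step 1:** We identify the step (21). The condition (23) gives $\Delta=O(s^{29})$, so $(\eta,v)\in\mathcal N$. Hence, $|\xi(\eta)-\zeta|\le K_0$ by (20), and (13) holds. Lemma 3 then gives

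$$g(\eta,v)=\omega f^2+O(s^{58})\asymp s^{28},\qquad\nabla_\eta g(\eta,v)=2\omega f\big(\nabla f+\tfrac12f\,\nabla\log\omega\big)+O(s^{29}).$$

Therefore, (21) has the form (14) with $\lambda=42n\,\omega f\asymp s^{14}$ and $|w|\le f/2+O(s^{15})\le f$. All conclusions of Lemma 2 apply.

**Step 2:** We bound the movement of $\eta$. The successor of $\rho(\eta,v)$ is $\rho(\eta',v')$. By (5) and Pinsker's inequality,

$$|\eta'-\eta|+|v'-v|=O(\sqrt g)=O(s^{14}).\tag{28}$$

Hence, $(\eta',v')\in\mathcal N$ and $|\xi(\eta')-\zeta'|\le K_0$. Also, (15) gives $|z'-z|=O(\lambda/\tau)=O(s^{34})$, so $|z'|\le3$. Lemma 1 now yields $\eta'=(z',z'z'^{\mathsf T})+O(s^{30})$. Together with (13), this improves (28) to

$$\eta'-\eta=O(s^{30}).\tag{29}$$

**Step 3:** We prove (23) at the next iteration. Put $\tilde\Delta:=v'-v^*(\eta)$, which is $O(s^{14})$ by (28). Expanding (22) at $(\eta,v^*(\eta))$ and using (29), we obtain

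$$\tilde\Delta=\big(I-H(\eta)^{-1}G(\eta)\big)\Delta+O(s^{30})+O(s^{14}|\tilde\Delta|).$$

The operator $I-H^{-1}G$ is self-adjoint for $\|\cdot\|_\eta$. Since $0<G\le H$ on the compact set $\overline\Omega$, its eigenvalues lie in $[0,1-2\delta_0]$ for a constant $\delta_0>0$. Absorbing the last term gives

$$\|\tilde\Delta\|_\eta\le(1-2\delta_0)s^{29}+O(s^{30}).$$

Due to (29), replacing $\eta$ by $\eta'$ in $v^*$ and in the norm costs another $O(s^{30})$. Since $s'\ge se^{-2s^{10}}$, we conclude that

$$\|v'-v^*(\eta')\|_{\eta'}\le(1-\delta_0)s^{29}\le s'^{29}.\qquad∎$$

## Appendix C. Proof of Theorems 1 and 2

For Theorem 2, we use $\zeta_t:=\xi(\eta_t)$, so that (11) has the form (14) with $\lambda_t=21/\gamma$ and $w=0$. For Theorem 1, we use (20).

For $x\in\mathcal K$, put $\bar\eta(x):=(z,zz^{\mathsf T})\in\overline\Omega$ with $z=(0,x)$. We define

$$\iota(x):=\rho\big(\bar\eta(x),v^0(\bar\eta(x))\big)\ \text{ for Theorem 1},\qquad\iota(x):=\beta(\bar\eta(x))\ \text{ for Theorem 2}.$$

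Since $f(\bar\eta(x))=0$, the functions $v^0$ and $v^*$ agree at $\bar\eta(x)$. Thus, both maps are injective polynomial maps into $\overline{\mathcal M}$. The passage from small step errors to an exact solution is an asymptotic phase argument of the kind used in [21].

**Step 1:** We choose the initial states. We call an initial state admissible when $(\xi(\eta_1),\tau_1)$ is admissible for some $\tau_1$ and, for Theorem 1, (23) holds at $t=1$. Given $z_1=(s_1,x_1)$ with $0<s_1<s_0$ and $|x_1|\le2$, one such state is determined by

$$\tau_1=2s_1^{-34},\quad M_1=\tau_1S(z_1),\quad\eta_1=\xi^{-1}(2M_1z_1,-M_1),\quad v_1=v^*(\eta_1).\tag{30}$$

It depends continuously on $x_1$. All required inequalities are strict, so nearby states in $\mathcal M$ are also admissible.

Start from an admissible state. Lemmas 2 and 4 apply inductively at step $t$ as long as $|x_1|,\dots,|x_t|\le2$. We put

$$T_t:=\log(s_1/s_t),\qquad\hat x_t:=\varphi_{-T_t}(x_t).$$

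Since $T_{t+1}-T_t=h_t\le1$, the relation (15) and the Lipschitz bound for the flow give

$$|\hat x_{t+1}-\hat x_t|\le e^{T_{t+1}/2}\,O(h_ts_1^2e^{-2T_t})\le K_1s_1^2\big(e^{-3T_t/2}-e^{-3T_{t+1}/2}\big),\tag{31}$$

where $K_1$ does not depend on the initial state.

**Step 2:** We evaluate the speed, assuming that $|x_t|\le2$ for all $t$. In this step, constants may depend on $\gamma$ and the initial state.

In both algorithms, $K^{-1}s_t^{14}\le\lambda_t\le K$. Since $\tau_t\ge1$, the number $\alpha_t$ stays away from $1$. Hence, (15) gives

$$s_{t+1}^{-10}-s_t^{-10}\asymp\alpha_t\asymp\log\tau_{t+1}-\log\tau_t.$$

Summation yields $s_t^{-10}\asymp\log(e\tau_t)$. Since $\tau_t=O(t)$, the number $\lambda_t$ is at least a constant multiple of $(\log(et))^{-7/5}$. Therefore, $\log\tau_t\asymp\log t$ and

$$s_t\asymp(\log t)^{-1/10}.$$

This proves $T_t\asymp\log\log t$ and $T_{t+1}-T_t\to0$. By (13) and Lemma 4, it also proves the stated speeds of the objective functions. Moreover, (13) and (23) show that the sequence follows $x\in\mathcal K$ whenever

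$$|x_t-\varphi_{T_t}(x)|\le K_1s_1^2e^{-T_t}\quad\text{for all }t.\tag{32}$$

**Step 3:** We prove (R2). Choose a closed ball in $O$ with center $x_*$ and radius $2r$. Consider the admissible initial states with $|x_1-x_*|<r$ and $K_1s_1^2<r$. By Step 1, they contain a nonempty open set.

Inductively, (31) keeps $\hat x_t$ in this ball. Hence, $x_t=\varphi_{T_t}(\hat x_t)$ belongs to $\mathcal K$, and the induction continues forever. By (31), the points $\hat x_t$ converge to some $x\in O$, with $|\hat x_t-x|\le K_1s_1^2e^{-3T_t/2}$. Applying $\varphi_{T_t}$ gives (32).

**Step 4:** We prove (R1). Fix $x\in\mathcal K$ and $s_1<s_0$ with $r:=K_1s_1^2\le1/2$. We use the initial states (30), with $x_1$ in the closed ball $\mathcal B$ of center $x$ and radius $r$.

Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on the ball of radius $3/2$ about the origin, and equal to $0$ outside the ball of radius $7/4$. We define

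$$E_t(x_1):=\chi(x_1)\cdots\chi(x_t)\,(\hat x_{t+1}-\hat x_t)$$

when $|x_1|,\dots,|x_t|<2$, and $E_t(x_1):=0$ otherwise. This function is continuous on $\mathcal B$. Indeed, the first case is an open condition. In the second case, let $j$ be the first index with $|x_j|\ge2$. Then, $x_j$ is defined and continuous nearby, and $\chi(x_j)$ vanishes nearby.

Fix $t_0$. Due to (31), the map $x_1\mapsto x-\sum_{t<t_0}E_t(x_1)$ sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point.

At this point, suppose that $t\le t_0$ and $|x_j|\le3/2$ for all $j<t$. Then, $\hat x_t=x_1+\sum_{j<t}E_j$, and (31) gives

$$|\hat x_t-x|\le\sum_{t\le j<t_0}|E_j|\le re^{-3T_t/2}.$$

Hence, the inequality in (32) holds at $t$, and $|x_t|\le1+r\le3/2$. By induction, it holds for every $t\le t_0$.

The points $x_1\in\mathcal B$ satisfying this inequality for all $t\le t_0$ therefore form a nonempty compact set. These sets decrease with $t_0$, and any point of their intersection satisfies (32). Step 2 completes the proof. ∎

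## Appendix D. Proof of Theorem 3

In this appendix, $x$ denotes an element of the finite sample space $\mathcal X$. We first show that a projection cannot make a probability too small.

**Lemma 5.** *For a linear subspace $\mathcal L\subset\mathbb R^{\mathcal X}$ and $K>0$, there is $K'>0$ with the following property. Let positive distributions $P,P',Q$ satisfy $P-P'\in\mathcal L$ and $\log P'-\log Q\perp\mathcal L$. If*

$$\log\frac1{Q(x)}\le K\log\frac e{P(x)}\quad\text{for all }x,\tag{33}$$

*then (33) also holds with $(Q,K)$ replaced by $(P',K')$.*

*Proof.* Fix $x$. It suffices to consider the case $P'(x)<P(x)/2$.

An elementary vector of $\mathcal L$ is a nonzero vector of minimal support. There are finitely many of them up to scaling. Every vector of $\mathcal L$ is a sum of at most $|\mathcal X|$ elementary vectors whose nonzero entries agree with it in sign [22]. Hence, there is an elementary vector $v$ such that $v(x)\ge P(x)/(2|\mathcal X|)$ and each $v(x')$ lies between $0$ and $P(x')-P'(x')$. Its nonzero entries satisfy $|v(x')|\asymp v(x)$, with constants depending only on $\mathcal L$.

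When $v(x')>0$, we have $P(x')\ge v(x')$. When $v(x')<0$, we have $P'(x')\ge|v(x')|$. Thus, the orthogonality condition and (33) give

$$v(x)\log\frac1{P'(x)}\le\sum_{v(x')<0}|v(x')|\log\frac1{P'(x')}+\sum_{v(x')>0}v(x')\log\frac1{Q(x')}=O\Big(v(x)\log\frac e{P(x)}\Big).$$

Dividing by $v(x)$ proves the lemma. ∎

**Step 1:** We bound the logarithmic step. Let $P^+$ be the successor of $P\in\mathcal M$, and put

$$u(x):=\log\frac{P(x)}{P^+(x)},\qquad\delta(P):=\sqrt{D(P\|P^+)}.$$

The distribution $Q=\mathcal F[P]$ satisfies (33) with a constant independent of $P$. For (poly), this holds because $\Psi$ is bounded. For (em), it follows from Lemma 5 applied to $P$, $\Gamma^{(m)}_{\mathcal E}[P]$, and a fixed element of $\mathcal E$, with $\mathcal L$ the orthogonal complement of $1,H_1,H_2,\dots$.

We now apply Lemma 5 to $P$, $P^+$, and $\mathcal F[P]$, with $\mathcal L$ the tangent space of $\mathcal M$. This gives $u(x)\le K'\log(e/P(x))\le K''P(x)^{-1/2}$. Next, we have

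$$\delta(P)^2=\sum_xP(x)\big(u(x)-1+e^{-u(x)}\big).$$

The quantity $u-1+e^{-u}$ is at least $u^2/(2e)$ for $u\le1$, and at least $u/e$ for $u>1$. In the latter case, we multiply $u(x)\le e\,\delta(P)^2/P(x)$ by the preceding upper bound. In both cases, a constant $K_2$ satisfies

$$|u(x)|\le K_2\,\delta(P)\,P(x)^{-3/4}\quad\text{for all }P\in\mathcal M.\tag{34}$$

**Step 2:** We derive an inequality of Kurdyka's type. The function $\mathcal G$ is bounded below, so (5) shows that $\mathcal G(P^{(t)})$ decreases to a limit $\mathcal G_\infty$. Put $r_t:=\mathcal G(P^{(t)})-\mathcal G_\infty$. If some $r_t$ is zero, the sequence is eventually constant by (5). Hence, we assume $r_t>0$ for all $t$. Then, the set $\{P\in\mathcal M\mid\mathcal G(P)=\mathcal G_\infty+r\}$ is nonempty for every small $r>0$, because $\mathcal M$ is connected. Let $\psi(r)$ be the infimum of $\delta$ on this set.

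The functions $\mathcal G$, $\delta$, and $\psi$ are definable in the real field with exponentiation, which is o-minimal [23]. We use two consequences [24, Chapters 3, 6, and 7]:

- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,\bar r)$ is $C^1$, monotone, and of constant sign (possibly zero) after $\bar r$ is decreased.

Hence, $\psi$ is either positive or identically zero near $0$. Put $\bar\psi(r):=2\psi(r)$ in the first case and $\bar\psi(r):=r$ in the second. We choose a definable curve $P_r\in\mathcal M$ with $\mathcal G(P_r)=\mathcal G_\infty+r$ and $\delta(P_r)<\bar\psi(r)$.

Due to (4), the function $r'\mapsto\gamma D(P_{r'}\|P_r^+)-r'$ is smallest at $r'=r$. Differentiating and using (34), we obtain

$$1=\gamma\sum_x\frac{dP_r(x)}{dr}\log\frac{P_r(x)}{P_r^+(x)}\le4\gamma K_2\,\bar\psi(r)\sum_x\Big|\frac d{dr}P_r(x)^{1/4}\Big|.$$

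Each $P_r(x)^{1/4}$ is bounded and monotone near $0$. Therefore, $1/\bar\psi$ is integrable there, which excludes the second case.

Thus, $1/\psi$ is integrable and monotone near $0$. Replacing it by a constant upper bound if it is increasing, we obtain a nonincreasing integrable function $\Xi>0$ such that

$$\delta(P^{(t)})\,\Xi(r_t)\ge1\quad\text{for all large }t.\tag{35}$$

**Step 3:** We sum the steps. By (5) and (35),

$$\gamma\,\delta(P^{(t)})\le(r_t-r_{t+1})\,\Xi(r_t)\le\int_{r_{t+1}}^{r_t}\Xi(r)\,dr.$$

Hence, $\sum_t\delta(P^{(t)})<\infty$, and Pinsker's inequality gives the first statement.

Also, $r\,\Xi(r)\le\int_0^r\Xi\to0$ as $r\to0$. Therefore,

$$\frac1{r_{t+1}}-\frac1{r_t}\ge\frac{r_t-r_{t+1}}{r_t^2}\ge\frac\gamma{(r_t\,\Xi(r_t))^2}\to\infty,$$

which implies $r_t=o(1/t)$. ∎
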